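# Weak hulls of solid classes: minimax error profiles and least favorable priors

Claude

*Autonomous unpublished manuscript*

## Summary

A weak Besov ball is obtained from a strong one by imposing the norm constraint only on the flat layers $t\mathbb 1_{|\beta|>t}$ of the coefficients. This operation applies to any solid class $\Theta\subset\mathbb R^n$ and defines its weak hull $\mathcal W\Theta$. We solve the minimax problem for weak hulls up to constants. The noise is i.i.d. with a regular unimodal density, such as the Gaussian, Laplace or Student density. Either all coordinates have the same weight, or they have Besov weights and $\Theta$ is invariant under permutations within levels.

We show that the minimax number of errors larger than $t$ is given, up to constant factors in this number and in $t$, by an explicit profile $V(t)$ common to $\Theta$ and $\mathcal W\Theta$. A single estimator attains this profile at every $t$. If $\Theta$ is quasi-convex, a single prior on $\mathcal W\Theta$ enforces it at every $t$, so that the same pair is optimal up to constants for all $l_r$-losses.

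For these losses, and apart from a term due to amplitudes below the noise level, passing to the weak hull costs at most a factor $\log\log n$ for Gaussian noise, and $\log n$ for Student noise with more than $r$ degrees of freedom. Both factors are attained. We give applications to Besov balls, including cases where weak and strong balls have different rates. Finally, we show that the equivalence of error counts fails for arbitrary weights.

**Keywords:** least favorable priors, minimax risk, non-Gaussian noise, Pareto distributions, solid classes, weak Besov spaces.

## 1 Introduction

Weak Besov spaces entered statistics as the maxisets of wavelet thresholding (Cohen *et al.* (2001), Kerkyacharian and Picard (2000)). They are larger than Besov spaces, and one would like to know whether they are harder to estimate.

Johnstone (1994) found that weak and strong $l_p$ balls have the same minimax rate, and that the weak ball has a least favorable prior of Pareto type; see also Abramovich *et al.* (2006). Rivoirard (2006) obtained the equality of rates for weak and strong Besov balls under Besov losses, in the regular and critical zones. He also built least favorable Pareto priors that are not carried by the strong ball. He left the logarithmic zone aside and conjectured the rates for $L_r$-losses.

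These results are calculations for a given ball in Gaussian noise. They do not explain why the rates agree, when they should be expected to agree, or what singles out the Pareto law. We study these questions for general solid classes, under the assumptions on the noise and the weights described in the Summary and stated in section 3.

The first question concerns the equivalence itself. It turns out to be a property of error counts. For every solid class, estimating $\mathcal W\Theta$ produces no more large errors than estimating $\Theta$, up to constants (Theorem 1). This is a statistical counterpart of the restricted weak type estimates of Stein and Weiss (1959). For $l_r$-losses, the strong risk is at least the *supremum* of $t^rV(t)$, while the weak risk of a quasi-convex class is its *integral* against $dt/t$ (Theorem 2). The rates agree for the usual balls because this function has a single peak.

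The second question concerns priors. The weak hull of a quasi-convex class carries one prior that is least favorable, up to constants, for all error thresholds together. For $l_p$ balls this property forces Pareto tails, and in general no prior on the strong ball has it (section 4.3).

The last question concerns the limits of the equivalence. Theorem 3 gives the Gaussian rates of weak Besov balls in the three zones, for Besov and $L_r$-losses, under two conditions on the smoothness. It also exhibits weak and strong balls with different rates. Theorem 4 shows that our assumption on the weights cannot be dropped.

Let us situate these results among earlier work. General results on solid classes go back to Donoho, Liu and MacGibbon (1990). For quadratic loss and Gaussian noise, Neykov (2023) and Prasadan and Neykov (2024) characterize the rate over convex and star-shaped sets by local entropy. Our profile is a random version, for one amplitude, of the modulus of continuity of Donoho *et al.* (1995), and is the expected supremum of a selector process in the sense of Talagrand (2010). Our estimator uses minimum distance selection, as in Yatracos (1985).

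The lower bound uses spread random sets (Alweiss *et al.* (2021), Frankston *et al.* (2021)) and the posterior resampling idea of Mossel *et al.* (2022). The closest result to our Lemma 1 is due to Lee *et al.* (2025), who describe minimax recovery of a set planted in Bernoulli noise through fractional expectation thresholds.

Section 2 defines weak hulls and section 3 the statistical problem. Section 4 states the results. They are proved in sections 5 and 6 and in the Appendix.

## 2 Weak hulls

### 2.1 Solid classes and Besov balls

Let $I$ be a set of $n<\infty$ indices. A non-empty set $\Theta\subset\mathbb R^I$ is *solid* if $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. It is *quasi-convex*, with constant $\kappa\ge2$, if $\Theta+\Theta\subset\kappa\Theta$. Every ball of a lattice quasi-norm has both properties.

For wavelet coefficients $\beta=(\beta_j)_{j\ge0}$, where $\beta_j$ is indexed by a level $I_j$ of cardinality $2^j$, the strong Besov ball is
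$$\mathcal B_{s,p,q}(C)=\Big\{\beta:\ \sum_j2^{jq(s+\frac12-\frac1p)}\|\beta_j\|_p^q\le C^q\Big\}.$$
Infinitely many levels occur only in Theorem 3, whose proof truncates them.

### 2.2 Flat layers and weak hulls

**Definition 1.** *The weak hull of a solid class $\Theta$ is*
$$\mathcal W\Theta=\{\theta:\ t\,\mathbb 1_{\{i:\,|\theta_i|>t\}}\in\Theta\ \text{ for all }t>0\}.$$

This class is solid and contains $\Theta$. The weak hull of an $l_p$ ball is the weak $l_p$ ball. The weak hull of $\mathcal B_{s,p,q}(C)$ is exactly the ball $\mathcal{WB}_{s,p,q}(C)$ of Rivoirard (2006).

For $t\ge0$, let
$$\mathcal F_t=\big\{\{i:|\theta_i|>t\}:\ \theta\in\Theta\big\}.$$
This family is closed under taking subsets. It is non-increasing in $t$ and, since $I$ is finite, right-continuous. If $\theta\in\mathcal W\Theta$, then $A=\{i:|\theta_i|>t\}$ belongs to $\mathcal F_t$, because $t'\mathbb 1_A\in\Theta$ for $t'$ slightly larger than $t$.

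## 3 Minimax risk and least favorable priors

We observe
$$y_i=\theta_i+\varepsilon\xi_i,\qquad i\in I,$$
where the $\xi_i$ are i.i.d. with density $f$. We write $Q(u)=\mathbb P(|\xi_i|>u)$ and make the following assumption.

**(A)** The density $f$ is positive, bounded, even and non-increasing on $[0,\infty)$. Moreover, $Q(u)\le K_0\,uf(u)$ for some $K_0$ and all $u\ge1$, and $\mathbb E\log\big(f(0)/f(2\xi_i)\big)<\infty$.

The Gaussian, Laplace and Student densities satisfy (A).

Each coordinate has a weight $w_i>0$, and $w(A)=\sum_{i\in A}w_i$. Assumption **(B)** means that one of the following holds.

- **(B1)** All weights equal 1. No symmetry of $\Theta$ is required.
- **(B2)** $I=I_0\cup\dots\cup I_J$, the weight on $I_j$ is $2^{j(b-1)}$ for some $b>0$, and $\Theta$ is invariant under permutations within each level.

Let $N(x,t)=w(\{i:|x_i|>t\})$. We consider the counting risk and, for $1\le r<\infty$, the $l_r$-risk:
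$$H(\Theta,t)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta N(\hat\theta-\theta,t),\qquad R_r(\Theta,\varepsilon)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\sum_iw_i|\hat\theta_i-\theta_i|^r.$$
Under (B2) with $b=r(s'+\frac12)$, the second loss is the $r$-th power of the $\mathcal B_{s',r,r}$-norm. We call a prior *least favorable* if its Bayes risk matches the minimax risk up to constant factors. For counting losses we also allow a constant factor in $t$.

## 4 Results and discussions

### 4.1 Notations and technical tools

Positive constants $c$ and $K$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$ and on the fixed parameters $b,r,\kappa,s,p,q$. They never depend on $n$, $\varepsilon$, $C$, $t$, or on $\Theta$ in any other way.

For $E\subset I$, let $g_t(E)=\max_{A\in\mathcal F_t}w(A\cap E)$. The **error profile** of $\Theta$ is
$$V(t)=\mathbb E\,g_t\big(\{i:\varepsilon|\xi_i|>t\}\big).\tag{1}$$
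It is the expected weight of the largest admissible layer of height $t$ that pure noise can imitate. The function $V$ is non-increasing and right-continuous, and it tends to 0 at infinity.

We now define the estimator. Let $t_0=0$ and
$$t_{l+1}=\min\{t:V(t)\le V(t_l)/2\}.$$
If $V(t_l)=0$, set $t_{l+1}=\infty$ and stop. If the sequence does not stop, it tends to infinity, since $V(t)>0$ implies $V(t)\ge Q(t/\varepsilon)\min_iw_i$.

Put $B_t=\{i:|y_i|>2t\}$, and let $\hat A_t$ minimize $g_t(B_t\setminus A)$ over $A\in\mathcal F_t$. Ties are always broken by a fixed rule. Set
$$\hat\theta^*_i=y_i\,\mathbb 1\{i\in\hat A_{t_l}\}\quad\text{if }2t_l<|y_i|\le2t_{l+1},\tag{2}$$
and $\hat\theta^*_i=0$ if $y_i=0$.

### 4.2 Main results and comments

**Theorem 1.** *Let $\Theta$ be solid and assume (A) and (B).*

*(i) For all $t>0$,*
$$\sup_{\theta\in\mathcal W\Theta}\mathbb E_\theta N(\hat\theta^*-\theta,3t)\le9V(t).$$

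*(ii) For all $t>0$, $H(\Theta,t)\ge cV(8t)$. Consequently,*
$$H(\mathcal W\Theta,24t)\le K\,H(\Theta,t).\tag{3}$$

*(iii) If $\Theta$ is quasi-convex, there is a prior $\pi$ on $\mathcal W\Theta$ such that, for every estimator $\hat\theta$ and all $t>0$,*
$$\mathbb E_\pi\mathbb E_\theta N(\hat\theta-\theta,t)\ge cV(8\kappa^2t).$$

**Remark 1.** Let $\ell$ be continuous and non-decreasing, with $\ell(0)=0$. Then $\sum_iw_i\ell(|x_i|)=\int N(x,t)\,d\ell(t)$. For quasi-convex $\Theta$, the minimax risk of $\mathcal W\Theta$ under this loss therefore lies between
$$c\int V(8\kappa^2t)\,d\ell(t)\quad\text{and}\quad9\int V(t/3)\,d\ell(t).$$
If $\ell(2x)\le K_1\ell(x)$ for all $x$, the two bounds agree up to a factor that also depends on $K_1$. Neither $\hat\theta^*$ nor $\pi$ depends on $\ell$.

For power losses, let
$$\Phi(t)=t^rV(t),\qquad h(t)=t^r\max_{A\in\mathcal F_t}w(A).$$
When $\mathbb E|\xi_i|^r<\infty$, let $D_n$ be the smallest integer $d\ge1$ such that $n\int_{2^d}^\infty u^{r-1}Q(u)\,du\le1$. It counts the dyadic amplitudes that the noise can reach. It is of order $\log\log n$ for Gaussian noise, and of order $\log n$ for Student noise with more than $r$ degrees of freedom.

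**Theorem 2.** *Let $\Theta$ be solid and assume (A) and (B).*

*(i) We have*
$$\sup_{t>0}\Phi(t)\lesssim R_r(\Theta,\varepsilon)\le R_r(\mathcal W\Theta,\varepsilon)\lesssim\int_0^\infty\Phi(t)\frac{dt}t.$$
*If $\Theta$ is quasi-convex, then $R_r(\mathcal W\Theta,\varepsilon)\asymp\int_0^\infty\Phi(t)\,dt/t$.*

*(ii) If $\mathbb E|\xi_i|^r<\infty$, then*
$$R_r(\mathcal W\Theta,\varepsilon)\lesssim\int_0^\varepsilon h(t)\frac{dt}t+D_nR_r(\Theta,\varepsilon),\qquad\text{and}\qquad h(t)\lesssim R_r(\Theta,t).$$

*(iii) For Gaussian noise, and for Student noise with more than $r$ degrees of freedom, the order of $D_n$ cannot be improved. There are classes satisfying (B1), with $\kappa=4$ and $n$ arbitrarily large, such that*
$$R_r(\mathcal W\Theta,1)\gtrsim D_n\Big(R_r(\Theta,1)+\int_0^1h(t)\frac{dt}t\Big).$$

In particular, a polynomial bound on the risk of $\Theta$, valid at all noise levels up to $\varepsilon$, passes to $\mathcal W\Theta$ with an extra factor of order $D_n$ at most.

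### 4.3 What the least favorable signals look like

The prior $\pi$ is a sum of independent flat layers of geometrically spaced heights. The support of each layer is obtained by simulating pure noise, selecting a largest admissible set of exceedances, and thinning it at random.

The tails of such a prior are forced. Suppose that a prior satisfies Theorem 1(iii), possibly with other constants. Applying this bound to the zero estimator gives $\mathbb EN(\theta,t)\ge cV(Kt)$ for all $t$.

Take for $\Theta$ the $l_p$ ball of radius $C$ in $\mathbb R^n$, with unit weights and $\varepsilon\le C/2$. Then $V(t)\asymp(C/t)^p$ for $Cn^{-1/p}\le t\le\varepsilon$, while $N(\theta,t)\le(C/t)^p$ on $\mathcal W\Theta$. So the averaged marginal of the prior has a Pareto($p$) tail, up to constants, for $Kt$ in this range. Integration gives
$$\mathbb E\|\theta\|_p^p\gtrsim C^p\log(\varepsilon n^{1/p}/C).$$
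When $\varepsilon n^{1/p}/C\to\infty$, no fixed multiple of the strong ball can carry this prior. The strong ball has a least favorable prior for each threshold, but none for all thresholds together.

### 4.4 Besov balls, and the limits of the equivalence

Let $0<p,q<\infty$ and $s'\ge0$, and set
$$a=p(s+\tfrac12),\qquad b=r(s'+\tfrac12),\qquad\delta=s-s'-\big(\tfrac1p-\tfrac1r\big)_+,\qquad L=\log(C/\varepsilon).$$
Suppose that $\delta>0$ and $a>1$. The regular, critical and logarithmic zones then correspond to $b<a$, $b=a$ and $b>a$. With $\vartheta=\frac{s-s'}{s+1/2}$ and $\vartheta'=\frac{\delta}{s+1/2-1/p}$, put
$$\Psi=\begin{cases}C^{r(1-\vartheta)}\varepsilon^{r\vartheta}&\text{if }b<a,\\ C^p(\varepsilon\sqrt L)^{r-p}L^{(1-p/q)_+}&\text{if }b=a,\\ C^{r(1-\vartheta')}(\varepsilon\sqrt L)^{r\vartheta'}&\text{if }b>a.\end{cases}$$

For $L_r$-losses, $\beta$ is identified with a function of mean zero on $[0,1]$ through a periodized, compactly supported, $C^1$ orthonormal wavelet basis.

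**Theorem 3.** *Let $C/\varepsilon$ be large enough. In (i) and (ii), assume $\delta>0$ and $a>1$, and take the loss $\|\cdot\|^r_{\mathcal B_{s',r,r}}$.*

*(i) For Gaussian noise, the minimax risks of $\mathcal B_{s,p,q}(C)$ and $\mathcal{WB}_{s,p,q}(C)$ are both of order $\Psi$. If $s'=0$ and $r>1$, the same holds for the loss $\|\cdot\|_{L_r}^r$.*

*(ii) Let $p<r$ and $b<a$, and let the noise be Student with $\alpha=r\vartheta/(1-b/a)$ degrees of freedom. Then $\alpha>r$ and, with $\nu=\frac{\alpha-r}{\alpha-p}$,*
$$R_r(\mathcal{WB}_{s,p,q}(C),\varepsilon)\asymp\Psi L,\qquad R_r(\mathcal B_{s,p,q}(C),\varepsilon)\lesssim\Psi L^{1-\nu\min(1,p/q)}.$$

*(iii) Let $0<p<2$ and $\Theta=\{\beta:\sum_j(j+1)^{1-p/2}\|\beta_j\|_p^p\le C^p\}$. For Gaussian noise and unit weights,*
$$R_2(\Theta,\varepsilon)\lesssim C^p\varepsilon^{2-p},\qquad R_2(\mathcal W\Theta,\varepsilon)\gtrsim C^p\varepsilon^{2-p}L.$$

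The rates for strong balls in (i) are classical (Donoho *et al.* (1997)). For weak balls, (i) confirms the $L_r$ conjecture of Rivoirard (2006) in the stated range. His theorem also covers cases with $a\le1$, which we do not treat here. Parts (ii) and (iii) show that heavy tails, or logarithmic smoothness, can separate weak from strong balls. For instance, (ii) applies to $s=3/2$, $p=q=1$, quadratic loss and three degrees of freedom.

**Theorem 4.** *Let the noise be standard Gaussian, with $\varepsilon=1$. For every $A\ge1$ there are a finite set $I$, weights $w$, a solid class $\Theta$ and $t>0$ such that*
$$H(\Theta,t)\le7\qquad\text{and}\qquad H(\mathcal W\Theta,At)\ge7A.$$

Thus (3) is false without (B), whatever the constants. We do not know whether Theorem 2(ii) holds for arbitrary weights. We also make no claim about optimal constants, adaptation to $\Theta$, or the cost of computing (2).

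## 5 Proof of Theorem 1

### 5.1 Upper bound

Let $\theta\in\mathcal W\Theta$ and $e=\varepsilon\xi$. Set
$$A_t=\{i:|\theta_i|>t\}\in\mathcal F_t,\qquad E_t=\{i:|e_i|>t\},\qquad G_t=g_t(E_t).$$
Since $B_t\setminus A_t\subset E_t$, the definition of $\hat A_t$ gives $g_t(B_t\setminus\hat A_t)\le G_t$. Hence each of the three sets
$$A_t\cap E_t,\qquad\hat A_t\cap E_t,\qquad A_t\cap(B_t\setminus\hat A_t)\tag{4}$$
has weight at most $G_t$.

Fix $t>0$ and let $t_{l_0}\le t<t_{l_0+1}$. Consider $i\notin A_t\cap E_t$ with $|\hat\theta_i^*-\theta_i|>3t$. The error is $|e_i|$ if $y_i$ is kept, and $|\theta_i|$ otherwise. So one of these two numbers exceeds $3t$ and the other is at most $t$. It follows that $|y_i|>2t$, and the index $l$ in (2) satisfies $l\ge l_0$.

The larger of the two numbers exceeds $t_l$. For $l=l_0$, this holds because $t_l\le t$. For $l>l_0$, that number is at least $|y_i|-t>2t_l-t>t_l$. Thus $i$ belongs to the second set in (4) at height $t_l$ if $y_i$ is kept, and to the third set otherwise. We obtain
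$$N(\hat\theta^*-\theta,3t)\le G_t+2\sum_{l\ge l_0}G_{t_l}.$$
By construction, $\sum_{l\ge l_0}V(t_l)\le2V(t_{l_0})\le4V(t)$. Taking expectations proves (i). □

### 5.2 A prior for one amplitude

**Lemma 1.** *Assume (A). Let $\mathcal F$ be a non-empty family of subsets of $I$, closed under taking subsets, and let $u>0$. Put*
$$v=\mathbb E\max_{A\in\mathcal F}\#\{i\in A:|\xi_i|>2u\}.$$
*There is a random vector $X$, independent of $\xi$, with support in $\mathcal F$, $|X_i|\le u$ and $\mathbb P(X_i\ne0)\le Q(2u)$, such that every estimator based on $Y=X+\xi$ satisfies*
$$\mathbb E\,\#\{i:|\hat\theta_i-X_i|>u/4\}\ge cv.$$
*The constant $c$ depends only on $f$.*

**Proof.** Write $\rho=Q(2u)$. Take an independent copy of the noise, and choose a largest member of $\mathcal F$ on which this copy exceeds $2u$ in absolute value. Keep each of its elements independently with probability $\tau$, to be fixed below. The resulting set $S$ belongs to $\mathcal F$ and satisfies
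$$\mathbb E|S|=\tau v,\qquad\mathbb P(T\subset S)\le(\tau\rho)^{|T|}\quad\text{for all }T\subset I.\tag{5}$$
Let $X_i=U_i\mathbb 1_{i\in S}$, where the $U_i$ are independent and uniform on $[-u,u]$.

*Likelihood ratios.* Let $g$ be the density of $U_i+\xi_i$. Put $\Lambda=g/f$ and $\zeta_i=\log(f(0)/f(2\xi_i))\ge0$. We have $g\le\min(f(0),1/(2u))$. Since $|U_i+\xi_i|\le2\max(u,|\xi_i|)$, we also have
$$f(U_i+\xi_i)\ge\min\big(f(2u),f(2\xi_i)\big)\ge f(2u)e^{-\zeta_i}.$$
Let $K_1=\max(K_0,f(0)/f(1))$. By (A), $\rho\min(f(0),1/(2u))\le K_1f(2u)$. Therefore
$$\Lambda(Y_i)\le K_1e^{\zeta_i}/\rho\qquad\text{for }i\in S.\tag{6}$$

*Overlap of two posterior samples.* Let $\mu$ be the law of $S$ and $P_0$ the law of $\xi$. Define
$$\Lambda_S(y)=\prod_{i\in S}\Lambda(y_i),\qquad\bar\Lambda=\sum_S\mu(S)\Lambda_S.$$
Given $Y$, draw a conditionally independent copy $(X',S')$ of $(X,S)$, and put $T=S\cap S'$. The law of $(S,S',Y)$ is $\mu(S)\mu(S')\Lambda_S\Lambda_{S'}\bar\Lambda^{-1}dP_0$.

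With $\eta=1/16$, set
$$Z_1=\frac{\eta^{|T|}}{(1+\eta)^{|S'|}(\tau\rho)^{|T|}}\,\frac{\bar\Lambda(Y)}{\Lambda_T(Y)},\qquad Z_2=\frac1{\bar\Lambda(Y)}.$$
Then $\mathbb EZ_2=1$. Moreover, $\Lambda_S\Lambda_{S'}/\Lambda_T=\Lambda_{S\cup S'}$ has integral 1 under $P_0$. So (5) gives
$$\mathbb EZ_1=\sum_{S'}\frac{\mu(S')}{(1+\eta)^{|S'|}}\sum_{T\subset S'}\eta^{|T|}\,\frac{\mu\{S:S\cap S'=T\}}{(\tau\rho)^{|T|}}\le1.$$
By (6) and the inequality $\log z\le z-1$,
$$Z_1+Z_2-2\ \ge\ \log(Z_1Z_2)\ \ge\ \sum_{i\in T}(\gamma+1-\zeta_i)-\eta|S'|,$$
where $\gamma=\log\frac{\eta}{\tau K_1}-1$. Take expectations, and use $T\subset S$ and the independence of $S$ and $\xi$. This gives
$$\mathbb E|T|\le\big(\eta+\mathbb E(\zeta_1-\gamma)_+\big)\,\mathbb E|S|.$$
Since $\zeta_1$ is integrable, we can fix $\tau$, depending only on $f$, so that $\mathbb E|T|\le\mathbb E|S|/8$.

*The Bayes risk.* On average, half of the elements of $S$ satisfy $|X_i|>u/2$, and $X'$ vanishes on $S\setminus T$. The same holds with the two samples exchanged. Hence
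$$\mathbb E\,\#\{i:|X_i-X'_i|>u/2\}\ge2\big(\tfrac12\mathbb E|S|-\mathbb E|T|\big)\ge\tfrac34\tau v.$$
At each such index, $\hat\theta_i$ is further than $u/4$ from $X_i$ or from $X_i'$. Since $(X,Y)$ and $(X',Y)$ have the same law, the lemma holds with $c=3\tau/8$. □

### 5.3 Besov weights

We shall use the following bound. If $B$ is binomial with parameters $m$ and $\rho$, and $k\ge0$ is an integer, then
$$\mathbb E\min(k,B)\ge\tfrac12\min(k,m\rho).\tag{7}$$
For $k\ge1$ and $m\rho\le k$, this follows from the inequality $\min(k,x)\ge x-x(x-1)/(2k)$, valid for all integers $x\ge0$. The general case follows by monotonicity in $\rho$.

**Lemma 2.** *Under (B2), with $\rho=Q(t/\varepsilon)$,*
$$V(t)\asymp\bar V(t):=\max_{A\in\mathcal F_t}\sum_j2^{j(b-1)}\min\big(|A\cap I_j|,2^j\rho\big).$$

**Proof.** Let $Z_j$ be the number of $i\in I_j$ with $\varepsilon|\xi_i|>t$. By symmetry,
$$V(t)=\mathbb E\max_{A\in\mathcal F_t}\sum_j2^{j(b-1)}\min(|A\cap I_j|,Z_j).$$
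Thus (7) gives $V\ge\bar V/2$.

For the converse, first consider the levels with $2^j\rho\ge1$. They contribute at most $Z^*\bar V(t)$ to the maximum, where
$$Z^*=1+\Big(\sum_{j:\,2^j\rho\ge1}\big(Z_j/(2^j\rho)-1\big)^2\Big)^{1/2}.$$
Computing variances gives $\mathbb EZ^*\le1+\sqrt2$.

Among the other levels, let $j'$ be the highest one containing a singleton of $\mathcal F_t$. If there is none, these levels contribute nothing. Otherwise their expected contribution is at most $\sum_{j\le j'}2^{jb}\rho\lesssim2^{j'b}\rho\le\bar V(t)$. □

**Proposition 1.** *Assume (A) and (B), and let $0<\lambda\le t/2$. There is a random vector $X$ with support in $\mathcal F_t$, $|X_i|\le\lambda$ and $\mathbb P(X\ne0)\le nQ(2\lambda/\varepsilon)$, such that every estimator based on $X+\varepsilon\xi$ satisfies*
$$\mathbb EN(\hat\theta-X,\lambda/4)\ge cV(t).$$

**Proof.** Under (B1), apply Lemma 1 to $\mathcal F_t$ with $u=\lambda/\varepsilon$, and rescale.

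Under (B2), let $A$ attain $\bar V(t)$ and put $k_j=|A\cap I_j|$. Apply Lemma 1 independently in each level, to the family of subsets of $I_j$ with at most $k_j$ elements. By symmetry, the union of the supports belongs to $\mathcal F_t$. Condition on the observations at the other levels. By Lemma 1 and (7), the expected number of errors at level $j$ is at least $c\min(k_j,2^jQ(t/\varepsilon))$. Sum with the weights and use Lemma 2. □

Apply Proposition 1 with amplitude $4t$ and family $\mathcal F_{8t}$. The vector $X$ then belongs to $\Theta$, which proves the first claim of (ii). Inequality (3) follows from this claim and (i).

### 5.4 The prior $\pi$ is least favorable at all thresholds

For $m\in\mathbb Z$, let $\lambda_m=\kappa^m/(2\kappa)$. Take independent vectors $X^{(m)}$ from Proposition 1, with amplitude $\lambda_m$ and support $S_m\in\mathcal F_{\kappa^m}$.

By (A), $\int_1^\infty Q(u)\,du/u<\infty$. Hence, almost surely, only finitely many $X^{(m)}$ with $m>0$ are non-zero. Let $\pi$ be the law of $X=\sum_mX^{(m)}$.

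We first check that $X\in\mathcal W\Theta$. Given $t>0$, let $m$ be the smallest integer with $2\lambda_m>t$. The layers below $m$ have total amplitude at most $2\lambda_{m-1}\le t$. Therefore $\{i:|X_i|>t\}\subset U:=\bigcup_{l\ge0}S_{m+l}$. Coordinatewise,
$$\kappa^m\mathbb 1_U\le\sum_{l\ge0}\kappa^{-l}\big(\kappa^{m+l}\mathbb 1_{S_{m+l}}\big).$$
The sum is finite, and each vector in parentheses belongs to $\Theta$. If $\theta\in\Theta$ and $x\in\kappa\Theta$, then $\theta+x/\kappa\in\kappa\Theta$. By induction, the sum belongs to $\kappa\Theta$. Since $t<2\lambda_m=\kappa^{m-1}$, solidity gives $t\mathbb 1_{|X|>t}\in\Theta$.

Now, given $t>0$, let $m$ be the smallest integer with $\lambda_m/4\ge t$, so that $\kappa^m<8\kappa^2t$. Condition on all the other layers and subtract their sum from both $y$ and $\hat\theta$. This gives an estimator of $X^{(m)}$, based on $X^{(m)}+\varepsilon\xi$, with the same error. Proposition 1 yields
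$$\mathbb EN(\hat\theta-X,t)\ge cV(\kappa^m)\ge cV(8\kappa^2t).$$
Theorem 1 is proved. □

## 6 Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

Part (i) follows from Theorem 1 and the relations
$$t^rN(x,t)\le\sum_iw_i|x_i|^r=r\int_0^\infty u^{r-1}N(x,u)\,du.$$

For (ii), we have $\Phi\le h$. At noise level $t$, we have $\Phi(t)\ge Q(1)h(t)$, so (i) gives $h(t)\lesssim R_r(\Theta,t)$. Also by (i), the integral of $\Phi(t)/t$ over $[\varepsilon,2^{D_n}\varepsilon]$ is $\lesssim D_nR_r(\Theta,\varepsilon)$.

For the remaining range, let $w_*$ be the largest weight of a singleton in $\mathcal F_\varepsilon$, or 0 if there is none. For $t\ge\varepsilon$, we have $V(t)\le nw_*Q(t/\varepsilon)$. So the integral over $[2^{D_n}\varepsilon,\infty)$ is at most
$$\varepsilon^rw_*\le h(\varepsilon)\lesssim R_r(\Theta,\varepsilon).$$

For (iii), take $M$ disjoint blocks. For $1\le m\le M$, let $k_m=\lceil2^{r(M-m)}\rceil$, and give block $m$ the cardinality $\lceil k_m/Q(2^m)\rceil$. Define
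$$\|x\|_{(m)}=2^{-m}\max\big(\|x\|_\infty,\ k_m^{-2}\|x\|_{1/2}\big),\qquad\Theta=\Big\{\theta:\sum_m\|\theta^{(m)}\|_{(m)}\le1\Big\},$$
where $\theta^{(m)}$ is the restriction of $\theta$ to block $m$. This class is solid and $\Theta+\Theta\subset4\Theta$.

Since $\|x\|_r\le2^mk_m^{1/r}\|x\|_{(m)}$, the zero estimator gives $R_r(\Theta,1)\le2^{r(M+1)}$. Furthermore,
$$h(t)\le t^r\sum_mk_m(2^m/t)^{1/2}\lesssim2^{rM}t^{r-1/2}.$$
For $t<2^m$, the family $\mathcal F_t$ contains every $k_m$-subset of block $m$, so $V(t)\ge k_m/2$ by (7). Integrating over the intervals $[2^{m-1},2^m)$ and using (i) gives $R_r(\mathcal W\Theta,1)\gtrsim M2^{rM}$. Finally, $\log n\lesssim4^M$ for Gaussian noise and $\log n\lesssim M$ for Student noise. In both cases $D_n\lesssim M$. □

### 6.2 Proof of Theorem 3

**Truncation and profile.** On the weak Besov ball, the $k$-th largest coefficient of level $j$ is at most $C2^{-j(a-1)/p}k^{-1/p}$ in absolute value. Hence
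$$2^{j(b-1)}\|\beta_j\|_r^r\lesssim C^r(j+1)2^{-jr\delta}.\tag{8}$$
Estimating the levels above $J$ by zero therefore has a cost that tends to 0 as $J\to\infty$, for all the losses in (i) and (ii). The truncated balls are subsets of the full ones, and our constants do not depend on $J$. So we may take $J$ finite and as large as needed.

Put $M=(C/t)^p$ and $\rho=Q(t/\varepsilon)$. For a set with $k_j$ elements at level $j$, let $x_j=2^{j(a-1)}k_j/M$. This set belongs to $\mathcal F_t$ exactly when $\sum_jx_j^{q/p}<1$. By Lemma 2,
$$V(t)\asymp\max\sum_j\min\big(M2^{j(b-a)}x_j,\ 2^{jb}\rho\big),$$
where the maximum is over these sets. Only levels with $2^{j(a-1)}<M$ can contribute. Thus $V(t)=0$ for $t\ge C$. For $t<C$, we get $V(t)\lesssim\rho M^{b/(a-1)}$ and
$$V(t)\lesssim\begin{cases}M^{b/a}\rho^{1-b/a}&\text{if }b<a,\\ M(1+\log M)^{(1-p/q)_+}&\text{if }b=a,\\ M^{(b-1)/(a-1)}&\text{if }b>a.\end{cases}\tag{9}$$

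**Part (i), Besov losses.** We claim that, for each fixed $\gamma\in(0,1]$,
$$\Big(\int_0^\infty\Phi(t)^\gamma\frac{dt}t\Big)^{1/\gamma}\lesssim\Psi\lesssim\sup_t\Phi(t).\tag{10}$$
With $\gamma=1$, this gives the result by Theorem 2.

If $b<a$, then (9) gives $\Phi(\varepsilon u)\lesssim\Psi u^{r\vartheta}Q(u)^{1-b/a}$, and the first inequality follows. For the second, take $t=\varepsilon$ and fill the highest level $j$ with $2^{ja}<M$.

If $b\ge a$, let $t_*=K\varepsilon\sqrt L$. Below $t_*$, the bound on $\Phi$ given by (9) is a positive power of $t$, multiplied in the critical case by a power of $1+\log M$. The exponent of $t$ is $r-p$ if $b=a$, and $r\vartheta'$ if $b>a$. This range contributes $O(\Psi)$. Above $t_*$, use $V\lesssim\rho M^{b/(a-1)}$ and $Q(u)\le e^{-u^2/4}(C/\varepsilon)^{-K^2/4}$. For large $K$, this range contributes $O(\varepsilon^r)=O(\Psi)$.

For the second inequality in (10) when $b\ge a$, fix a small $\sigma>0$. Take $t=c\varepsilon\sqrt L$ with $c$ so small that $\rho\ge M^{-\sigma}$.

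- If $b>a$, use one coefficient at the highest level with $2^{j(a-1)}<M$. At this level $2^j\rho\ge1$, so $V(t)\gtrsim M^{(b-1)/(a-1)}$.
- If $b=a$, consider the $m\asymp L$ levels with $M^{(1+\sigma)/a}\le2^j\le M^{(1-\sigma)/(a-1)}$. They satisfy $2^{jb}\rho\ge M$. Take $x_j=m^{-p/q}/2$ on all of them if $q>p$, and $x_j=1/2$ on one of them otherwise. The corresponding $k_j$ are large, so rounding them down costs only a constant factor. Hence $V(t)\gtrsim ML^{(1-p/q)_+}$.

This proves (10).

**Part (i), $L_r$-losses.** Let $\Delta_{jk}$ be the dyadic intervals and
$$\mathcal S(x)=\Big(\sum_{j,k}2^jx_{jk}^2\mathbb 1_{\Delta_{jk}}\Big)^{1/2}.$$
For $1<r<\infty$, the $L_r$-norm of the function with coefficients $x$ is equivalent to $\|\mathcal S(x)\|_{L_r}$ (Meyer (1992)).

If $r\le2$, then $\|\mathcal S(x)\|_{L_r}^r$ is at most the Besov loss and at least its contribution from any one level. Here $b\le1<a$, and the lower bound above uses a single level. The result follows by applying Theorem 2 to the ball restricted to that level.

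If $r>2$, then $\|\mathcal S(x)\|_{L_r}^r$ is at least the Besov loss, which gives the lower bound. For a finite set $E$ of indices, the sum defining $\mathcal S(\mathbb 1_E)^2$ is pointwise at most twice its largest term. Thus $\|\mathcal S(\mathbb 1_E)\|_{L_r}^r\le2^{r/2}w(E)$, as in Temlyakov (1998). Now use $x^2\le\sum_m4^{m+1}\mathbb 1_{|x|>2^m}$, Minkowski's inequality in $L_{r/2}$ and Theorem 1(i):
$$\big(\mathbb E\|\mathcal S(\hat\theta^*-\beta)\|_{L_r}^r\big)^{2/r}\lesssim\sum_{m\in\mathbb Z}4^mV(2^m/3)^{2/r}\lesssim\int_0^\infty\Phi(t)^{2/r}\frac{dt}t.$$
We conclude by (10) with $\gamma=2/r$.

**Part (ii).** Since $b/a=(r/p)(1-\vartheta)>1-\vartheta$, we have $\alpha>r$. For $u\ge1$, $Q(u)\asymp u^{-\alpha}$. By (9), $\Phi(t)\lesssim\Psi\min(1,(t/\varepsilon)^{r\vartheta})$ for $t<C$.

Conversely, let $\varepsilon\le t\le\varepsilon(C/\varepsilon)^c$ with $c$ small, and take the largest $j$ with $2^{ja}<M/(2\rho)$. Then $2^j\rho\ge1$, and $k_j=\lceil2^j\rho\rceil$ is admissible. This gives $\Phi(t)\gtrsim\Psi$. By Theorem 2(i), the weak risk is of order $\Psi L$.

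For the strong ball, we use hard thresholding at $2\tau$. Distinguishing the cases $|e_i|\le\tau$ and $|e_i|>\tau$ gives, for $p\le r$,
$$|\hat\theta_i-\theta_i|^r\le3^r\big(\tau^{r-p}|\theta_i|^p+|e_i|^r\mathbb 1_{|e_i|>\tau}\big).\tag{11}$$
Let $2^{j_*a}\asymp(C/\varepsilon)^p$. Keep the levels $j\le j_*$ and discard the levels $j>KL$. By (8), this costs $O(\Psi)$ for large $K$. In between, take
$$\tau_j=\varepsilon z\,2^{(j-j_*)(a-b)/(r-p)},\qquad z\ge1.$$
The definition of $\alpha$ gives $(a-b)(r-\alpha)=-b(r-p)$. By (11) and Hölder's inequality, these levels cost at most a constant times
$$\Psi\big(z^{r-p}L^{(1-p/q)_+}+z^{r-\alpha}L\big).$$
The choice $z^{\alpha-p}=L^{\min(1,p/q)}$ gives the stated bound.

**Part (iii).** The bound for $\Theta$ follows from (11) with $r=2$ and $\tau_j=2\varepsilon\sqrt{j+1}$.

For $\mathcal W\Theta$, let $t=\varepsilon u$ with $\sqrt L\le u\le c(C/\varepsilon)^{p/2}$, and let $j=\lceil Ku^2\rceil$. Choose $K$ large, then $c$ small. The family $\mathcal F_t$ contains all $k$-subsets of $I_j$, for some integer $k\ge1$ with $k\asymp(C/\varepsilon)^pu^{-2}$, and we have $2^jQ(u)\ge k$. By (7), $\Phi(t)\gtrsim C^p\varepsilon^{2-p}$. This range of $t$ has logarithmic length of order $L$. Apply Theorem 2(i) to a sufficiently long truncation of $\Theta$. □

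## 7 Appendix: Proof of Theorem 4

We build a class with $m$ levels, in which a substantial signal at one level reveals the supports at all earlier levels. The weak hull allows small coefficients to be added, and they conceal this information. The concealment is a form of the moment matching of Lepski, Nemirovski and Spokoiny (1999).

Fix an integer $m\ge70A$ and $t\ge1$ with $mQ(t)\le1$. Put $\mu=(2A+2)t$. Let $\phi$ be the standard Gaussian density and $\chi_x(y)=\phi(y-x)/\phi(y)$.

The span of $\{\chi_x:|x|\le t\}$ is dense in $L_2(\phi)$. Indeed, if $u$ is orthogonal to it, the entire function $x\mapsto\int u(y)e^{xy}\phi(y)\,dy$ vanishes identically, so $u=0$.

**The class.** We define finite sets $\mathcal C_l$ of chains by induction, starting with the set $\mathcal C_0$ containing only the empty chain. Given $\mathcal C_{l-1}$, put $\nu_l=24m^4|\mathcal C_{l-1}|$. Choose a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[-t,t]$ such that
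$$\Big\|\chi_\mu-\int\chi_x\,d\sigma(x)\Big\|_{L_2(\phi)}^2\le\frac1{m^4\nu_l}.$$
We may assume that $\sigma$ has total mass 1. Indeed, adding a multiple of $\delta_0$ to center the difference does not increase its norm.

Let $s_+$ be the mass of $\sigma_+$. Choose $\rho>0$ such that $n_l=\nu_l/\rho^2$ is an integer, and so small that
$$\rho s_+\le\tfrac12,\qquad\int\min\big(\rho\,\phi(y-\mu),\tfrac12\phi(y)\big)\,dy\ge\tfrac\rho2.\tag{12}$$
Put $k_l=\rho n_l\ge\nu_l$, and define two probability measures
$$P_{l,0}=\rho\sigma_++(1-\rho s_+)\delta_0,\qquad P_{l,1}=\rho\delta_\mu+\rho\sigma_-+(1-\rho s_+)\delta_0.$$
Let $f_{l,0}$ and $f_{l,1}$ be their convolutions with $\phi$. Since $f_{l,0}\ge\phi/2$, the chi-square divergence of $f_{l,1}$ from $f_{l,0}$ is at most $2\rho^2/(m^4\nu_l)$. Pinsker's inequality gives
$$\mathrm{TV}\big(f_{l,1}^{\otimes n_l},f_{l,0}^{\otimes n_l}\big)\le m^{-2}.\tag{13}$$

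For each $\mathbf c\in\mathcal C_{l-1}$, create a block $B(\mathbf c)$ of $n_l$ new coordinates, each of weight $1/k_l$. These blocks form level $l$. The chains in $\mathcal C_l$ are obtained by appending to some $\mathbf c\in\mathcal C_{l-1}$ a set $S_l\subset B(\mathbf c)$ with $|S_l|\le2k_l$.

Let $\Theta_1$ consist of the vectors bounded by $\mu$ and supported in $S_1\cup\dots\cup S_m$, for some chain in $\mathcal C_m$. Set $\Theta=\Theta_1\cup[-t,t]^I$.

**Upper bound for $\Theta$.** Call a block $B$ of level $l$ *active* if $\sum_{i\in B}(y_i^2-1)\ge k_l/(2m)$. Select an active block $B(\mathbf c)$ at the highest possible level. Keep $y$ on the sets of $\mathbf c$ and estimate by zero elsewhere. If no block is active, estimate by zero everywhere.

The event that a given block is selected is independent of the noise at earlier levels. Hence, for every $\theta$, the expected loss on the kept coordinates is at most $2mQ(t)\le2$. For $\theta\in[-t,t]^I$ there is no other loss.

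Let $\theta\in\Theta_1$, and fix a chain supporting it. By Chebyshev's inequality, each of the following events at level $l$ has probability at most $24m^2/\nu_l$:

- a given block off this chain is active;
- the block $B$ on this chain is inactive, although $\sum_{i\in B}\theta_i^2\ge k_l/m$.

So, with probability at least $1-1/m$, none of these events occurs. In that case the selected block lies on the chain, and all earlier supports are kept. The selected level costs at most 2. Each later level, or each level if no block is selected, costs at most $1/m$, because $t\ge1$. On the exceptional event, the discarded coordinates cost at most $2m$. Therefore $H(\Theta,t)\le2+3+2=7$.

**Lower bound for $\mathcal W\Theta$.** Generate $\theta$ level by level. Given the current chain $\mathbf c$, draw the coordinates of $B(\mathbf c)$ independently from $P_{l,1}$, and the other coordinates of level $l$ independently from $P_{l,0}$. Let $S_l=\{i\in B(\mathbf c):\theta_i=\mu\}$. Append $S_l$ to the chain if $|S_l|\le2k_l$, and append the empty set otherwise.

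By Chebyshev's inequality, all the $S_l$ satisfy their size bound with probability at least $1-m^{-3}$. In that case $\theta\in\mathcal W\Theta$: its layers of height at most $t$ belong to the cube, and the others belong to $\Theta_1$.

Fix an estimator and a level $l$. Replace the observations at levels $l'=m,m-1,\dots,l+1$, in this order, by independent samples from $f_{l',0}$. By (13), this changes the joint law of $y$ and the first $l$ levels of $\theta$ by at most $1/m$ in total variation.

In the modified model, condition on the earlier levels of $\theta$ and on all observations. The indicators $\mathbb 1_{\theta_i=\mu}$, $i\in B(\mathbf c)$, are then independent, with means $\gamma_i=\rho\phi(y_i-\mu)/f_{l,1}(y_i)$. No estimate is within $At$ of both $\mu$ and a point of $[-t,t]$. So the number of errors larger than $At$ in this block stochastically dominates a sum of independent Bernoulli variables with means $\min(\gamma_i,1-\gamma_i)$.

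Averaged over the observations, this sum is binomial, with mean at least $k_l/2$ by (12). It is at least $k_l/4$ with probability at least $1-8/k_l\ge3/4$. In the original model, the loss at level $l$ is therefore at least $1/4$ with probability at least $1/2$.

Summing over the levels, and removing the event that some size bound fails, we obtain
$$H(\mathcal W\Theta,At)\ge\tfrac14\big(\tfrac m2-m^{-2}\big)\ge\tfrac m{10}\ge7A.\qquad\square$$

## References

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, **34**, 584–653.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021) Improved bounds for the sunflower lemma. *Ann. of Math.*, **194**, 795–815.

Cohen, A., DeVore, R.A., Kerkyacharian, G. and Picard, D. (2001) Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, **11**, 167–191.

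Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1997) Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, pp. 183–218. New York: Springer-Verlag.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021) Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, **194**, 475–495.

Johnstone, I.M. (1994) Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V*, pp. 303–326. New York: Springer-Verlag.

Kerkyacharian, G. and Picard, D. (2000) Thresholding algorithms, maxisets and well-concentrated bases. *Test*, **9**, 283–344.

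Lee, D.Z., Pernice, F., Rajaraman, A. and Zadik, I. (2025) The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Meyer, Y. (1992) *Wavelets and Operators.* Cambridge: Cambridge University Press.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022) A second moment proof of the spread lemma. arXiv:2209.11347.

Neykov, M. (2023) On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

Prasadan, A. and Neykov, M. (2024) Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

Rivoirard, V. (2006) Nonlinear estimation over weak Besov spaces and minimax Bayes method. *Bernoulli*, **12**, 609–632.

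Stein, E.M. and Weiss, G. (1959) An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.*, **8**, 263–284.

Talagrand, M. (2010) Are many small sets explicitly small? In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 13–36.

Temlyakov, V.N. (1998) The best $m$-term approximation and greedy algorithms. *Adv. Comput. Math.*, **8**, 249–265.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.
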